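\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[bookmarks,colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sln}{\succeq_{\mathrm{l.n.}}}
\newcommand{\reg}{\succeq_{\mathrm{l.n.}}^{\mathrm{reg}}}
\newcommand{\sF}{\succeq_{\mathrm{F}}}
\newcommand{\etaF}{\eta_{\mathrm{F}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Regularized partial orders, quantum BISO channels and the one-way threshold of BB84}
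\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secret communication is impossible exactly when the eavesdropper's channel is less noisy than the receiver's at every block length. For quantum channels this regularized order is hard to evaluate, already for a binary symmetric channel (BSC) and a pair of pure states. We prove that, for all finite-dimensional channels, it is equivalent to domination of the quantum Fisher information at every block length. This is the converse of a recent theorem of Hirche, and its proof rests on Hardy's uncertainty principle. A single channel use decides the order if the receiver's output is one classical bit. The same holds for every classical receiver if the input is binary and the eavesdropper's states are real, as they can be chosen for qubits. We thereby find the best BSC that a quantum binary input symmetric output (BISO) channel dominates at all block lengths. As a consequence, the asymptotic noise thresholds of the BB84 and six-state protocols, under collective attacks and one-way classical post-processing, are exactly $14.64\ldots\%$ and $16.24\ldots\%$. Moreover, generalized amplitude damping channels and channels with independent bit and phase flips have positive private capacity unless they are antidegradable. The argument shows that the rates are positive but gives no explicit bound on them.
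\end{abstract}

\section{Introduction}\label{sec:intro}
Partial orders express that one channel is more useful than another, and contraction coefficients locate a channel relative to simple reference channels. For classical binary input symmetric output (BISO) channels the two notions fit together exactly. Following the work of Geng et al.~\cite{geng} on the more capable order, Hirche and Shaya~\cite{HS} showed that such a channel lies, in the less noisy order~\cite{KM}, between the binary erasure channel (BEC) and the binary symmetric channel (BSC) of equal KL contraction coefficient, see also~\cite[Lemma~2]{RP}. For a classical BISO channel $W$ this gives
\begin{align}\label{eq:classical}
 W\sln BSC(p)\quad\Leftrightarrow\quad (1-2p)^2\le\eta_{KL}(W).
\end{align}
By~\cite{CK}, Equation~\eqref{eq:classical} tells us when a receiver with a BSC can be sent a message that is hidden from an eavesdropper with $W$. It relies on two classical facts: the less noisy order is characterized by the $\chi^2$-divergence~\cite{MP}, and it is preserved under tensor products~\cite{PW}.

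For quantum outputs the second fact fails~\cite{SRS,TBR,HRS}. Secrecy is then governed by the \emph{regularized} less noisy order~\cite{watanabe}, which requires domination at every block length. The analogue of Equation~\eqref{eq:classical} has been open even when $W$ consists of two pure states. That case contains the question of how much noise the BB84 protocol tolerates with one-way post-processing. Key can be distilled up to an error rate of $11.0\%$~\cite{SP}, up to $12.4\%$ with added noise~\cite{KGR}, and up to about $12.9\%$ with added noise and repetition codes~\cite{SRS,KR}. At $14.6\%$ the eavesdropper can simulate the receiver~\cite{FGGNP}. Tikku, Berta and Renes~\cite[Section~6]{TBR} state as an open problem whether secrecy persists all the way up to that point.

Recent progress has come from sufficient conditions. Zhu and Wang~\cite{ZW} ruled out secrecy with \emph{signed lifts}, which reproduce the receiver's observables at the eavesdropper with the same mean and no larger variance. Hirche~\cite[Theorem~4.1]{H26} showed that it suffices for the eavesdropper to estimate every encoded bit with no larger mean-square error, at every block length. Equivalently, her quantum Fisher information is at least the receiver's at every block length.

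We show that this condition is also necessary, for every pair of finite-dimensional channels (Theorem~\ref{th:main}). Thus any advantage in Fisher information, at a single input state and in a single direction, implies a positive secrecy capacity. For two classes of classical receivers we reduce the criterion to one channel use (Theorems~\ref{th:bit} and~\ref{th:real}), which gives the quantum version of Equation~\eqref{eq:classical} (Theorem~\ref{th:biso}). In Section~\ref{sec:app} we answer the question of~\cite{TBR} affirmatively and determine several further thresholds exactly.

\section{Preliminaries}\label{sec:pre}
All systems are finite-dimensional. We compare channels $\cM:A\to E$ and $\cN:A\to B$, which belong to the eavesdropper Eve and the receiver Bob. We restrict their output spaces to the supports of $\cM(\id)$ and $\cN(\id)$, so that full-rank inputs have full-rank outputs. A channel has classical input if it only depends on the diagonal of its input, and classical output if all its outputs are diagonal. A \emph{test} is an operator $T$ with $0\le T\le\id$.

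We write $\cM\sln\cN$, and call $\cM$ \emph{less noisy} than $\cN$, if
\begin{align}
 I(U:E)\ge I(U:B)
\end{align}
for every finite ensemble of input states with classical label $U$. We write $\cM\reg\cN$ if $\cM^{\otimes n}\sln\cN^{\otimes n}$ for all $n\ge1$. By the wiretap coding theorem~\cite{devetak,CWY}, the secrecy capacity is
\begin{align}\label{eq:Cs}
 C_s(\cN,\cM)=\sup_n\frac1n\sup\,[I(U:B^n)-I(U:E^n)],
\end{align}
where the inner supremum is over ensembles on $A^n$. Hence $C_s(\cN,\cM)=0$ if and only if $\cM\reg\cN$. If $C_s>0$, then two messages of a wiretap code provide input states on $A^n$ whose outputs have trace distance arbitrarily close to one for Bob and arbitrarily close to zero for Eve. The private capacity is $P(\cN)=C_s(\cN,\cN^c)$, where $\cN^c$ is the complementary channel.

For $\omega>0$ with eigenvalues $\lambda_i$ and Hermitian $D$, the \emph{quantum Fisher information}~\cite{BC} is
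\begin{align}
 J_\omega(D)&=\max_{G=G^\dagger}\,\{2\Tr DG-\Tr\omega G^2\}\label{eq:Jvar}\\
 &=\sum_{i,j}\frac{2|D_{ij}|^2}{\lambda_i+\lambda_j},\label{eq:Jeig}
\end{align}
with matrix entries taken in an eigenbasis of $\omega$. The maximizer is the symmetric logarithmic derivative (SLD), that is, the unique solution $L$ of $\omega L+L\omega=2D$. It satisfies
\begin{align}\label{eq:SLD}
 \Tr\omega L=\Tr D,\qquad \Tr\omega L^2=\Tr DL=J_\omega(D).
\end{align}
We write $\cM\sF\cN$ if
\begin{align}\label{eq:Forder}
 J_{\cM(\sigma)}(\cM(\Delta))\ge J_{\cN(\sigma)}(\cN(\Delta))
\end{align}
for all full-rank states $\sigma$ and all Hermitian $\Delta$. This is the measured $\chi^2$ order of~\cite{H26}, without a reference system. It is enough to check traceless $\Delta$, because
\begin{align}\label{eq:shift}
 J_\omega(D+c\omega)=J_\omega(D)+c^2\Tr\omega\quad\text{if }\Tr D=0.
\end{align}
For one channel use, the less noisy order is governed by a different quadratic form, the Bogoliubov--Kubo--Mori metric
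\begin{align}
 K_\omega(D)=\int_0^\infty\Tr\left[D(\omega+t)^{-1}D(\omega+t)^{-1}\right]dt.
\end{align}
The following is well known, compare~\cite{vanDijk,MP,H26}.

\begin{observation}\label{ob:K}
We have $\cM\sln\cN$ if and only if
\begin{align}\label{eq:Korder}
 K_{\cM(\omega)}(\cM(\Delta))\ge K_{\cN(\omega)}(\cN(\Delta))
\end{align}
for all $\omega>0$ and all Hermitian $\Delta$. If both outputs are classical, then $\sln$ and $\sF$ coincide.
\end{observation}
\begin{proof}
The difference $I(U:E)-I(U:B)$ is the Jensen gap of the difference of the two output entropies. So $\cM\sln\cN$ means that this function of the input state is concave. The second derivative of the entropy, in nats, at $\omega$ in direction $D$ is $-K_\omega(D)$. Concavity is therefore equivalent to~\eqref{eq:Korder} for full-rank states and traceless $\Delta$. The general case follows because $K$ is homogeneous in $\omega$ and also obeys~\eqref{eq:shift}. Finally, $K=J$ for commuting arguments.
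\end{proof}

We will use the less noisy order through the following consequence. The test in its proof is the integral form of the pretty good measurement, see~\cite{BT}.

\begin{lemma}\label{lem:test}
Let $\cM\sln\cN$, let $\rho$ be a full-rank state and let $\pi\ge0$ have arbitrary trace. Let $T$ be a test with $a=\Tr T\cN(\rho)>0$ and $b=\Tr T\cN(\pi)$. Then there is a test $S$ with
\begin{align}
 \Tr S\cM(\rho)\ge\frac{a^2}{a+b},\qquad \Tr S\cM(\pi)\le1.
\end{align}
\end{lemma}
\begin{proof}
Put $\Omega=\cM(\rho+\pi)$ and
\begin{align}
 S=\int_0^\infty(\Omega+t)^{-1}\cM(\rho)(\Omega+t)^{-1}dt.
\end{align}
Since $0\le\cM(\rho)\le\Omega$ and $\int_0^\infty\Omega(\Omega+t)^{-2}dt=\id$, the operator $S$ is a test and $\Tr S\Omega=\Tr\cM(\rho)=1$. This gives the second inequality. By data processing, $\cM$ is also less noisy than $\cN$ followed by the measurement $\{T,\id-T\}$. We apply~\eqref{eq:Korder} to this pair, with $\omega=\rho+\pi$ and $\Delta=\rho$. The left-hand side is $\Tr S\cM(\rho)$. The right-hand side is a sum of non-negative terms, one for each outcome, and the term of $T$ is $a^2/(a+b)$.
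\end{proof}

Our second tool concerns Gaussian pure states. Fix $J\ge0$ and a standard normal variable $Z$. In the Hilbert space of square-integrable functions of $Z$, let $\psi_z=\exp(iz\sqrt J Z/2)$ for $z\in\mathbb C$. For real $\xi,\xi'$ and complex $z$,
\begin{align}\label{eq:gram}
 \langle\psi_\xi,\psi_{\xi'}\rangle=e^{-J(\xi-\xi')^2/8},\qquad
 \|\psi_z\|=e^{J(\operatorname{Im}z)^2/4}.
\end{align}
The next lemma is a dual form of Hardy's uncertainty principle~\cite{hardy}. The second half of its proof is the standard proof of that principle.

\begin{lemma}\label{lem:hardy}
For every $J'>J$ and $\eps>0$ there are finitely many $\xi_j\in\mathbb R$ and $f_j\in\mathbb C\setminus\{0\}$ such that
\begin{align}\label{eq:hardy}
 \Big\|\psi_0-\sum_jf_j\psi_{\xi_j}\Big\|\le\eps,\qquad
 \sum_j|f_j|e^{-J'\xi_j^2/4}\le\eps.
\end{align}
\end{lemma}
\begin{proof}
The finite sums $\sum_jf_j\psi_{\xi_j}$ that obey the second inequality form a convex balanced set $\mathcal C$. Suppose that $\psi_0$ is not in its closure. By the Hahn--Banach theorem there is a vector $\phi$ with $|\langle\phi,v\rangle|\le1<|\langle\phi,\psi_0\rangle|$ for all $v\in\mathcal C$. Consider the entire function
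\begin{align}
 h(z)=e^{J'z^2/4}\langle\phi,\psi_z\rangle.
\end{align}
For real $\xi$ we have $\eps e^{J'\xi^2/4}\psi_\xi\in\mathcal C$, so $|h|\le1/\eps$ on the real axis. By~\eqref{eq:gram},
\begin{align}\label{eq:growth}
 |h(re^{i\vartheta})|\le\|\phi\|\,
 e^{\frac{r^2}{4}\left[J'\cos^2\vartheta-(J'-J)\sin^2\vartheta\right]}.
\end{align}
Define $\vartheta_0\in(0,\pi/2)$ by $\tan^2\vartheta_0=J'/(J'-J)$. Then $|h(z)|\le\|\phi\|$ whenever the angle between $z$ and the real axis is at least $\vartheta_0$. The real axis cuts the rest of the plane into four sectors of opening $\vartheta_0$, and $h$ is bounded on their boundaries. Its order is at most $2<\pi/\vartheta_0$, so it is bounded inside them by the Phragm\'en--Lindel\"of theorem. By Liouville's theorem $h$ is constant. By~\eqref{eq:growth} it tends to zero along the imaginary axis. Thus $h=0$, which contradicts $|h(0)|>1$.
\end{proof}

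A \emph{binary channel} $W$ maps a classical input $x=\pm1$ to a state $\tau_x=\tau+xD$. We call it a \emph{quantum BISO channel} if conjugation by some unitary exchanges $\tau_+$ and $\tau_-$. Let
\begin{align}
 J_W(m)&=J_{\tau+mD}(D),\qquad -1<m<1,\\
 \etaF(W)&=\sup_m\,(1-m^2)J_W(m).
\end{align}
For binary channels, $W\sF V$ means that $J_W(m)\ge J_V(m)$ for all $m$. The noiseless channel has $J(m)=1/(1-m^2)$, so $\etaF$ is the contraction coefficient of the Fisher information. For classical channels it equals $\eta_{\chi^2}=\eta_{KL}$~\cite{CRS}. The closed form of~\cite{HS} extends as follows.

\begin{lemma}\label{lem:spec}
For every binary channel $W$ there are numbers $s_y>0$ and $\theta_y\in[-1,1]$ and Hermitian operators $E_y$ such that $\widetilde W(y|x)=s_y(1+x\theta_y)$ is a classical channel and
\begin{align}
 \Tr\tau_xE_y&=\widetilde W(y|x),\label{eq:first}\\
 \operatorname{Re}\Tr\tau_xE_yE_{y'}&=\delta_{yy'}\widetilde W(y|x),\label{eq:second}\\
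 J_W(m)=J_{\widetilde W}(m)&=\sum_y\frac{s_y\theta_y^2}{1+m\theta_y}.\label{eq:stieltjes}
\end{align}
If $\tau_\pm$ are real matrices, so are the $E_y$. If $W$ is a quantum BISO channel, then $\eta\coloneqq\etaF(W)=J_\tau(D)$, and
\begin{align}\label{eq:sandwich}
 \frac{\eta}{1-m^2\eta}\le J_W(m)\le\frac{\eta}{1-m^2}.
\end{align}
\end{lemma}
\begin{proof}
Give the Hermitian operators the real inner product $\langle G,H\rangle=\operatorname{Re}\Tr\tau GH$. Define a self-adjoint map $\Theta$ on this space by $\langle G,\Theta H\rangle=\operatorname{Re}\Tr DGH$. Its spectrum lies in $[-1,1]$ because $\tau\pm D\ge0$. Write $\id=\sum_yE_y$, where the $E_y$ are non-zero eigenvectors of $\Theta$ with distinct eigenvalues $\theta_y$, and put $s_y=\langle E_y,E_y\rangle$. Orthogonality gives~\eqref{eq:second}. Summing over $y'$ gives~\eqref{eq:first}, and summing also over $y$ shows that $\widetilde W$ is a channel and $\sum_ys_y=1$. By~\eqref{eq:Jvar},
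\begin{align}
 J_W(m)=\max_G\,\{2\langle G,\Theta\id\rangle-\langle G,(1+m\Theta)G\rangle\},
\end{align}
which evaluates to~\eqref{eq:stieltjes}. If $\tau_\pm$ are real, complex conjugation commutes with $\Theta$ and fixes $\id$, so it fixes each $E_y$.

For a quantum BISO channel, $J_W(m)=J_W(-m)$. Averaging the two expressions yields
\begin{align}
 J_W(m)=\sum_ys_y\frac{\theta_y^2}{1-m^2\theta_y^2}.
\end{align}
As in~\cite{HS}, convexity of $t\mapsto t/(1-m^2t)$ and the bound $\theta_y^2\le1$ now give~\eqref{eq:sandwich} with $J_W(0)$ in place of $\eta$. The upper bound shows that $\etaF(W)=J_W(0)$.
\end{proof}

We denote by $C_\eta$ the class of quantum BISO channels with $\etaF=\eta$, and by $BSC(C_\eta)$ and $BEC(C_\eta)$ the BSC and the BEC in it. Their Fisher informations are the two bounds in~\eqref{eq:sandwich}.

\section{Main Results}\label{sec:main}
Our first result holds for arbitrary channels, including those with quantum input.

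\begin{theorem}\label{th:main}
For any two finite-dimensional channels with the same input system,
\begin{align}\label{eq:main}
 \cM\reg\cN\;\Leftrightarrow\;\cM^{\otimes n}\sF\cN^{\otimes n}\text{ for all }n\ge1.
\end{align}
In particular, $C_s(\cN,\cM)>0$ as soon as~\eqref{eq:Forder} fails for one pair $\sigma,\Delta$.
\end{theorem}

The idea is to shift the input by $\xi/\sqrt n$ in each of $n$ uses. Bob has a test whose acceptance probability falls off as a Gaussian in $\xi$, at a rate close to his Fisher information. By Hardy's principle, no collective test of Eve can fall off at a rate above hers. A suitable mixture of shifts exposes this difference.

\begin{proof}
Assume $\cM\reg\cN$. The same relation then holds between all tensor powers, so it suffices to prove $\cM\sF\cN$. Suppose instead that there are a full-rank state $\sigma$ and a traceless Hermitian $\Delta$ with
\begin{align}
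 J\coloneqq J_{\cM(\sigma)}(\cM(\Delta))<J_B\coloneqq J_{\cN(\sigma)}(\cN(\Delta)).
\end{align}
For fixed $\xi\in\mathbb R$ and large $n$, the operator
\begin{align}
 \rho_{n,\xi}=\left(\sigma+\xi\Delta/\sqrt n\right)^{\otimes n}
\end{align}
is a full-rank state.

\emph{Step 1: Bob's test.} Let $L_B$ be the SLD of $\cN(\Delta)$ at $\cN(\sigma)$. Bob measures $L_B$ on each output and obtains $Y_1,\dots,Y_n$. On input $\rho_{n,\xi}$ these are i.i.d.\ and bounded uniformly in $n$. By~\eqref{eq:SLD}, their mean is $J_B\xi/\sqrt n$ and their variance tends to $J_B>0$. By the central limit theorem, $\bar Y=\sum_iY_i/(J_B\sqrt n)$ converges in distribution to a normal variable with mean $\xi$ and variance $1/J_B$. Fix $\kappa>0$ so large that
\begin{align}
 J'\coloneqq(1/J_B+1/\kappa)^{-1}>J,
\end{align}
and let $T_n$ be the test that accepts with probability $e^{-\kappa\bar Y^2/2}$. A Gaussian integral gives, for every fixed $\xi$,
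\begin{align}\label{eq:bob}
 \lim_{n\to\infty}\Tr T_n\cN^{\otimes n}(\rho_{n,\xi})=a\,e^{-J'\xi^2/2},
\end{align}
where $a=(1+\kappa/J_B)^{-1/2}>0$.

\emph{Step 2: Eve's states.} We use Uhlmann's parallel purifications~\cite{uhlmann} to obtain an elementary form of local asymptotic normality~\cite{GK}. Let $\tau=\cM(\sigma)$ and $\tau_t=\tau+t\cM(\Delta)$, and let $L$ be the SLD of $\cM(\Delta)$ at $\tau$. For small real $t$ put
\begin{align}
 C_t=\tau^{-1/2}\big(\tau^{1/2}\tau_t\tau^{1/2}\big)^{1/2}\tau^{-1/2}.
\end{align}
This is a smooth family of Hermitian operators with $C_0=\id$ and $C_t\tau C_t=\tau_t$. Differentiating the last identity shows that $C_t=\id+tL/2+t^2R+O(|t|^3)$ for some $R$. By~\eqref{eq:SLD},
\begin{align}
 \Tr\tau C_sC_t=1+\frac{stJ}4+(s^2+t^2)\Tr\tau R+O(|s|^3+|t|^3).\nonumber
\end{align}
The left-hand side is one for $s=t$, so $\Tr\tau R=-J/8$ and
\begin{align}\label{eq:overlap}
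 \Tr\tau C_sC_t=1-\frac J8(s-t)^2+O(|s|^3+|t|^3).
\end{align}
The operators $\Phi_{n,\xi}=(C_{\xi/\sqrt n}\,\tau^{1/2})^{\otimes n}$ therefore satisfy
\begin{align}
 \Phi_{n,\xi}\Phi_{n,\xi}^\dagger&=\cM^{\otimes n}(\rho_{n,\xi}),\label{eq:purif}\\
 \lim_{n\to\infty}\Tr\Phi_{n,\xi}^\dagger\Phi_{n,\xi'}&=e^{-J(\xi-\xi')^2/8}=\langle\psi_\xi,\psi_{\xi'}\rangle.\label{eq:eve}
\end{align}

\emph{Step 3: The mixture.} Let $\eps>0$ and take $\xi_j,f_j$ from Lemma~\ref{lem:hardy}. They are finite in number and do not depend on $n$. Define
\begin{align}
 q_j=|f_j|e^{J'\xi_j^2/4},\qquad \pi_n=\sum_jq_j\rho_{n,\xi_j}.
\end{align}
By~\eqref{eq:hardy}, these weights satisfy
\begin{align}\label{eq:weights}
 \sum_jq_je^{-J'\xi_j^2/2}=\sum_j\frac{|f_j|^2}{q_j}\le\eps.
\end{align}
By~\eqref{eq:bob}, $\Tr T_n\cN^{\otimes n}(\rho_{n,0})$ tends to $a$, while $\Tr T_n\cN^{\otimes n}(\pi_n)$ tends to a limit of at most $a\eps$. We apply Lemma~\ref{lem:test} to $\cM^{\otimes n}\sln\cN^{\otimes n}$ with $\rho_{n,0}$, $\pi_n$ and $T_n$. In view of~\eqref{eq:purif}, it provides tests $S_n$ with
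\begin{align}
 \liminf_{n\to\infty}\|S_n^{1/2}\Phi_{n,0}\|_2^2&\ge\frac a{1+\eps},\label{eq:lower}\\
 \sum_jq_j\|S_n^{1/2}\Phi_{n,\xi_j}\|_2^2&\le1,\label{eq:budget}
\end{align}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Let
\begin{align}
 r_n=\Big\|\Phi_{n,0}-\sum_jf_j\Phi_{n,\xi_j}\Big\|_2.
\end{align}
By~\eqref{eq:eve} and~\eqref{eq:hardy}, $\lim_nr_n\le\eps$. The triangle inequality, and then the Cauchy--Schwarz inequality with~\eqref{eq:weights} and~\eqref{eq:budget}, give
\begin{align}
 \|S_n^{1/2}\Phi_{n,0}\|_2&\le r_n+\sum_j|f_j|\,\|S_n^{1/2}\Phi_{n,\xi_j}\|_2\nonumber\\
 &\le r_n+\sqrt\eps.
\end{align}
With~\eqref{eq:lower} we get $a\le(1+\eps)(\eps+\sqrt\eps)^2$. Since $a>0$ does not depend on $\eps$, this is false for small $\eps$. This proves the implication from left to right.

The other implication is due to Hirche~\cite[Theorem~4.1]{H26}, and we repeat his argument for completeness. Let $\omega\pm D$ be full-rank states, so that their trace distance is $d=\|D\|_1$. Choosing $G=d\operatorname{sign}(D)$ in~\eqref{eq:Jvar} gives $J_\omega(D)\ge d^2$. In an eigenbasis of the optimal $G$ we find $J_\omega(D)\le\sum_iD_{ii}^2/\omega_{ii}\le\sum_i|D_{ii}|\le d$. So $\cM^{\otimes n}\sF\cN^{\otimes n}$ implies $d_E\ge d_B^2$ for the output trace distances of any two full-rank inputs, and by continuity of any two inputs. If this holds for all $n$, the states described after~\eqref{eq:Cs} cannot exist. Hence $C_s(\cN,\cM)=0$.
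\end{proof}

When Bob's output is one classical bit, the right-hand side of~\eqref{eq:main} reduces to $n=1$.

\begin{theorem}\label{th:bit}
Let $\cN$ be a measurement with outcomes $\pm1$, whose mean on input $\rho$ is $\Tr O\rho$. For any channel $\cM$ the following are equivalent.
\begin{enumerate}
 \item $\cM\reg\cN$.
 \item $\cM\sF\cN$.
 \item There is a Hermitian $H$ with $\cM^\dagger(H)=O$ and $\cM^\dagger(H^2)\le\id$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:main} shows that 1) implies 2). Let $Y$ denote Bob's observable with values $\pm1$, so that $\cN^\dagger(Y)=O$.

Assume 2) and fix a full-rank state $\sigma$. Choosing $G=(\Tr O\Delta)Y$ in~\eqref{eq:Jvar} gives, for every Hermitian $\Delta$,
\begin{align}
 (\Tr O\Delta)^2\le J_{\cN(\sigma)}(\cN(\Delta))\le J_{\cM(\sigma)}(\cM(\Delta)).
\end{align}
So $\cM(\Delta)\mapsto\Tr O\Delta$ is a well-defined linear functional, bounded by the norm $J_{\cM(\sigma)}^{1/2}$. By~\eqref{eq:Jvar}, the dual norm is $H\mapsto(\Tr\cM(\sigma)H^2)^{1/2}$. Extending the functional, we find a Hermitian $H$ with $\cM^\dagger(H)=O$ and $\Tr\cM(\sigma)H^2\le1$.

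It remains to make $H$ independent of $\sigma$. The function $\Tr\cM(\sigma)H^2$ is convex in $H$ and linear in $\sigma$. For small $\delta>0$, the minimax theorem on the compact set of states $\sigma\ge\delta\id$ gives one $H_\delta$ with $\cM^\dagger(H_\delta)=O$ and $\Tr\cM(\sigma)H_\delta^2\le1+\delta$ on that set. The $H_\delta$ are bounded because $\cM(\id)>0$. Any limit point as $\delta\to0$ satisfies 3).

Assume 3). We build a signed lift in the sense of~\cite{ZW}. Let $R$ be any reference system and consider~\eqref{eq:Jvar} for outputs of $\mathrm{id}_R\otimes\cN$. These commute with $\id\otimes Y$, so the optimal $G$ does too. Thus $G=G_0\otimes\id+G_1\otimes Y$ with Hermitian $G_0,G_1$. Put $\widehat G=G_0\otimes\id+G_1\otimes H$. Suppressing $\mathrm{id}_R$, we have $\cM^\dagger(\widehat G)=\cN^\dagger(G)$ and
\begin{align}
 \cN^\dagger(G^2)-\cM^\dagger(\widehat G^2)=G_1^2\otimes\big(\id-\cM^\dagger(H^2)\big)\ge0.
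\end{align}
Hence $\mathrm{id}_R\otimes\cM\sF\mathrm{id}_R\otimes\cN$. Replacing one factor at a time gives $\cM^{\otimes n}\sF\cN^{\otimes n}$ for all $n$, and 1) follows from Theorem~\ref{th:main}.
\end{proof}

By a Schur complement, condition 3) is a semidefinite feasibility problem. For quantum BISO channels we can solve it in closed form.

\begin{theorem}\label{th:biso}
For any quantum BISO channel $W$,
\begin{align}\label{eq:biso}
 W\reg BSC(p)\quad\Leftrightarrow\quad(1-2p)^2\le\etaF(W).
\end{align}
In particular, $W\reg BSC(C_\eta)$ for every $W\in C_\eta$.
\end{theorem}
\begin{proof}
A BSC is a measurement with two outcomes. By Theorem~\ref{th:bit}, the left-hand side holds if and only if
\begin{align}
 J_W(m)\ge\frac{(1-2p)^2}{1-m^2(1-2p)^2}\quad\text{for all }m.
\end{align}
By Lemma~\ref{lem:spec}, the case $m=0$ is the right-hand side of~\eqref{eq:biso}, and it implies all other cases through~\eqref{eq:sandwich}.
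\end{proof}

In the language of~\cite{HS}, the regularized reverse coefficient $\inf\{4p(1-p):W\reg BSC(p)\}$ of a quantum BISO channel is $1-\etaF(W)$.

\begin{remark}
Lemma~\ref{lem:hardy} is proved by contradiction. Our argument therefore gives neither a block length nor a numerical lower bound on the secrecy capacity. It determines only where the capacity vanishes.
\end{remark}

\section{Extension to general binary channels}\label{sec:ext}
We now drop the symmetry and allow Bob any finite number of classical outputs. In exchange, we assume that Eve's two states are real matrices in some basis. This includes all pairs of qubit states, since two Bloch vectors lie in a plane through the origin. It therefore also includes all pairs of pure states.

\begin{theorem}\label{th:real}
Let $W$ be a binary channel with real output states, and let $\widetilde W$ be the classical channel of Lemma~\ref{lem:spec}. For every classical binary channel $V$,
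\begin{align}
 W\reg V\;\Leftrightarrow\;W\sF V\;\Leftrightarrow\;\widetilde W\sln V.
\end{align}
\end{theorem}
\begin{proof}
The second equivalence follows from~\eqref{eq:stieltjes} and Observation~\ref{ob:K}. By Theorem~\ref{th:main}, $W\reg V$ implies $W\sF V$. Conversely, $\widetilde W\sln V$ implies $\widetilde W\reg V$ by classical tensorization~\cite{PW}. So it remains to prove $W\reg\widetilde W$.

Since $\tau_x$ and $E_y$ are real,~\eqref{eq:second} holds without taking the real part. Both~\eqref{eq:first} and~\eqref{eq:second} are then multiplicative under tensor products. For a real function $g$ of $y^n$, put
\begin{align}
 G=\sum_{y^n}g(y^n)\,E_{y_1}\otimes\dots\otimes E_{y_n}.
\end{align}
For every input $x^n$ and $k\in\{1,2\}$, we get
\begin{align}
 \Tr(\tau_{x_1}\otimes\dots\otimes\tau_{x_n})G^k=\sum_{y^n}\widetilde W^{\otimes n}(y^n|x^n)\,g(y^n)^k.\nonumber
\end{align}
For classical outputs the maximum in~\eqref{eq:Jvar} is attained by such a function $g$. Hence $W^{\otimes n}\sF\widetilde W^{\otimes n}$ for all $n$, and Theorem~\ref{th:main} applies.
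\end{proof}

Thus $\widetilde W$ is a greatest element among the classical channels that $W$ dominates at all block lengths.

\begin{example}\label{ex:pure}
Let $PSC(c)$ output two pure states with overlap $c\in(0,1)$, and put $\eta=1-c^2$. We can take their Bloch vectors to be $(\pm\sqrt\eta,0,c)$. A qubit with Bloch vector $r$ and velocity $\dot r$ has Fisher information $|\dot r|^2+(r\cdot\dot r)^2/(1-|r|^2)$. Hence
\begin{align}\label{eq:psc}
 J_{PSC(c)}(m)=\eta+\frac{m^2\eta^2}{\eta(1-m^2)}=\frac\eta{1-m^2},
\end{align}
which is the Fisher information of $BEC(c^2)$. By Theorem~\ref{th:real}, the chain of~\cite{HS} gains a further link at the top: for every classical BISO channel $V\in C_\eta$,
\begin{align}
 PSC(c)\reg BEC(C_\eta)\reg V\reg BSC(C_\eta).\nonumber
\end{align}
\end{example}

\begin{remark}
For a quantum receiver, the case $n=1$ of~\eqref{eq:main} is not sufficient in general. By~\eqref{eq:psc} we have $BEC(c^2)\sF PSC(c)$. At $m=0$, however, the form $K$ equals $\eta$ for the BEC and $\eta\operatorname{artanh}(c)/c>\eta$ for the pure states. So the BEC is not less noisy even for one use. We do not know whether the assumption of real states can be removed from Theorem~\ref{th:real}.
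\end{remark}

\section{Applications}\label{sec:app}
We apply the results to three settings in which the point where secrecy ends was not known.

\subsection{Wiretap channels}
Against a pair of pure states, the KL contraction coefficient of a classical receiver alone decides whether secrecy is possible.

\begin{proposition}\label{prop:wiretap}
For every classical binary channel $V$ and every $c\in(0,1)$,
\begin{align}
 C_s(V,PSC(c))>0\quad\Leftrightarrow\quad\eta_{KL}(V)>1-c^2.
\end{align}
\end{proposition}
\begin{proof}
By Theorem~\ref{th:real} and~\eqref{eq:psc}, the capacity vanishes if and only if $(1-m^2)J_V(m)\le1-c^2$ for all $m$.
\end{proof}

The channel of~\cite[Section~6]{TBR} has $V=BSC(p)$ and $c=1-2p$, where $0<p<1/2$. Its secrecy capacity is therefore positive exactly when $2(1-2p)^2>1$, that is, for all $p$ below the degradability threshold $(2-\sqrt2)/4$.

\subsection{Quantum key distribution}
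Consider the Pauli channel that applies $\id,\mathsf X,\mathsf Y,\mathsf Z$ with probabilities $p_0,p_1,p_2,p_3$. Alice sends the $\mathsf Z$-eigenstate with a uniformly random eigenvalue $x$, and Bob measures $\mathsf Z$. His channel is $BSC(Q)$ with $Q=p_1+p_2$. Eve holds the complementary output $\tau_x=\kb{u_x}{u_x}+\kb{v_x}{v_x}$, where
\begin{align}
 \ket{u_x}&=\sqrt{p_0}\,\ket0+x\sqrt{p_3}\,\ket3,\\
 \ket{v_x}&=\sqrt{p_1}\,\ket1+ix\sqrt{p_2}\,\ket2.
\end{align}
This is a quantum BISO channel $W$ with $\tau=\operatorname{diag}(p_0,\dots,p_3)$. By~\eqref{eq:Jeig} and Lemma~\ref{lem:spec}, with the convention $0/0=0$,
\begin{align}\label{eq:pauli}
 \etaF(W)=\frac{4p_0p_3}{p_0+p_3}+\frac{4p_1p_2}{p_1+p_2}.
\end{align}

We use the standard asymptotic model for the BB84 and six-state protocols~\cite{KGR}, in which a symmetrized collective attack is a Pauli channel compatible with the observed error rate $Q$. For BB84 this means $p_1+p_2=p_2+p_3=Q$. For the six-state protocol it means $p_1=p_2=p_3=Q/2$. Alice and Bob may process blocks of their classical data in any way, with public communication from Alice to Bob. By~\cite{DW}, the optimal key rate against a given attack is
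\begin{align}\label{eq:DW}
 \sup_n\frac1n\sup\,[I(U:Y^n|T)-I(U:E^n|T)],
\end{align}
where $U$ is generated from $X^n$ and $T$ is generated from $U$. The key rate of the protocol is the infimum over all compatible attacks.

\begin{proposition}\label{prop:qkd}
In this model, let $0<Q\le1/2$.
\begin{enumerate}
 \item The key rate of BB84 is positive if and only if
 \begin{align}
  Q<\frac{2-\sqrt2}4=0.1464\ldots
 \end{align}
 \item The key rate of the six-state protocol is positive if and only if $Q<0.1624\ldots$, the unique root of $1-8Q+12Q^2-4Q^3$ in $(0,1/2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $W\reg BSC(Q)$, then~\eqref{eq:DW} vanishes, as one sees by conditioning on $T$. Otherwise there is a distribution $P(u,x^n)$ for which $\Gamma=I(U:Y^n)-I(U:E^n)$ is positive. Give $(u,x^n)$ the probability $2^{-n}P(u,x^n)$, and assign the remaining mass of the uniform $X^n$ to a new value of $U$. Let $T$ indicate whether this new value occurs. Then~\eqref{eq:DW} is at least $2^{-n}\Gamma/n$. By Theorem~\ref{th:biso}, the rate against a given attack is thus positive if and only if
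\begin{align}\label{eq:qkdcrit}
 (1-2Q)^2>\etaF(W).
\end{align}

For the six-state protocol there is only one attack, and~\eqref{eq:pauli} equals $Q(3-4Q)/(1-Q)$. Multiplying~\eqref{eq:qkdcrit} by $1-Q$ gives the stated polynomial.

For BB84, the attack with $p_2=Q^2$ has $\etaF(W)=4Q(1-Q)$. So the rate is zero for $Q\ge(2-\sqrt2)/4$. For every compatible attack, the vectors $\ket{u_x}\ket0+\ket{v_x}\ket1$ purify $\tau_x$, and their overlap is $p_0-p_3+p_1-p_2=1-2Q$. Hence $W$ is always a degraded version of $PSC(1-2Q)$. For $Q<(2-\sqrt2)/4$, Proposition~\ref{prop:wiretap} gives a distribution $P$ with $\Gamma>0$ against these pure states. By data processing, the same $P$ achieves a rate of at least $2^{-n}\Gamma/n$ against all compatible attacks.
\end{proof}

The best previous lower bounds that we know of are about $12.9\%$ for BB84 and $14.59\%$ for the six-state protocol~\cite{SRS,KR}. Upper bounds of about $14.6\%$ and $16.2\%$ were given in~\cite{FGGNP,KGR}. The new part of Proposition~\ref{prop:qkd} is that the rates stay positive up to these values.

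\subsection{Private capacity of qubit channels}
A channel is \emph{antidegradable} if its output can be produced from the complementary output, in which case its private capacity is zero. The converse fails in general~\cite{ZW}. We show that it holds for two standard families of qubit channels, for which arbitrary entangled inputs and collective decoding are allowed.

The generalized amplitude damping channel $\mathcal A_{\gamma,N}$ has the Kraus operators
\begin{align}
 A_1&=\sqrt{\bar N}\operatorname{diag}(1,\sqrt{1-\gamma}),&A_3&=\sqrt{\bar N\gamma}\,\kb01,\nonumber\\
 A_2&=\sqrt N\operatorname{diag}(\sqrt{1-\gamma},1),&A_4&=\sqrt{N\gamma}\,\kb10,\nonumber
\end{align}
where $\bar N=1-N$.

\begin{proposition}\label{prop:private}
Let $p,q,\gamma,N\in(0,1)$.
\begin{enumerate}
 \item The qubit channel with independent bit and phase flips of probabilities $p$ and $q$ has positive private capacity if and only if $(1-2p)^2+(1-2q)^2>1$.
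 \item $P(\mathcal A_{\gamma,N})>0$ if and only if $\gamma<1/2$.
\end{enumerate}
In both families, the channels with zero private capacity are antidegradable.
\end{proposition}
\begin{proof}
1) Restricting the inputs and measuring Bob's output cannot increase the capacity. So by Theorem~\ref{th:biso}, a Pauli channel has positive private capacity whenever~\eqref{eq:qkdcrit} holds. Here $Q=p$ and~\eqref{eq:pauli} equals $4q(1-q)$, which gives the stated condition.

For the converse, a channel is antidegradable if and only if its Choi state $\rho_{AB}$ has a symmetric extension on $B$~\cite{ML}. For two qubits, this holds if and only if $\Tr\rho_B^2\ge\Tr\rho_{AB}^2-4\sqrt{\det\rho_{AB}}$~\cite{CJKLZ}. In our case the left-hand side is $1/2$. With $s=(1-2p)^2$ and $t=(1-2q)^2$, the right-hand side is
\begin{align}
 \frac{(1+s)(1+t)}4-\frac{(1-s)(1-t)}4=\frac{s+t}2.
\end{align}

2) For $\gamma\ge1/2$ the channel is antidegradable~\cite{KSW}. For $\gamma<1/2$, take $\sigma=\operatorname{diag}(\bar N,N)$ and $\Delta=\mathsf X/2$. Bob's outputs are $\sigma$ and $\sqrt{1-\gamma}\,\Delta$, so his Fisher information is $1-\gamma$. Eve's output on $\rho$ has the entries $\Tr A_i\rho A_j^\dagger$. Put $\mu=\gamma N\bar N$ and
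\begin{align}
 F=\begin{pmatrix}\bar N&\sqrt{N\bar N(1-\gamma)}\\ \sqrt{N\bar N(1-\gamma)}&N\end{pmatrix}.
\end{align}
Her outputs on $\sigma$ and $\Delta$ are then, in $2\times2$ blocks,
\begin{align}
 \begin{pmatrix}F^2&0\\0&\mu\id\end{pmatrix}\quad\text{and}\quad
 \frac{\sqrt\gamma}2\begin{pmatrix}0&F\\F&0\end{pmatrix}.
\end{align}
Since $\det F=\mu$, the eigenvalues of $F^2$ satisfy $\lambda_1\lambda_2=\mu^2$. By~\eqref{eq:Jeig}, her Fisher information is
\begin{align}
 \gamma\left(\frac{\lambda_1}{\lambda_1+\mu}+\frac{\lambda_2}{\lambda_2+\mu}\right)=\gamma<1-\gamma.
\end{align}
Theorem~\ref{th:main} now gives $P(\mathcal A_{\gamma,N})>0$.
\end{proof}

For the depolarizing channel with $p_1=p_2=p_3=p/3$, condition~\eqref{eq:qkdcrit} shows that the private capacity is positive for $p\le0.2436$. This channel becomes antidegradable at $p=1/4$, and we leave the remaining interval open. By Theorem~\ref{th:main}, it is decided by comparing Fisher informations over several channel uses.

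\end{document}
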